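# THE COMPLEXITY OF PRIMAL-DUAL METHODS WITH A FIXED PENALTY PARAMETER FOR CONVEX QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shifted penalty and barrier methods are designed so that the parameters that regularize their Newton equations need not go to zero. This paper concerns the cost of this property for convex quadratic programs with $n$ inequalities and a centered starting point. The problem matrices may be accessed only through matrix-vector products and exact solutions of Karush-Kuhn-Tucker (KKT) equations whose primal and dual diagonal terms are at least $\delta$ and $\mu$, where $0\le\delta\le\mu$. Other computation is not counted. Let
$$\Phi=(n\mu/\epsilon)^{1/3}+\big(n\sqrt{\delta\mu}/\epsilon\big)^{1/2}.$$
A deterministic penalty-barrier method is proposed that reduces the duality gap by the factor $\epsilon\le1/16$ with $O(\sqrt n\log(1/\epsilon)+\Phi)$ products and solves. Every algorithm, including a randomized one, is shown to need $\Omega(\min\{n,\Phi\})$ in the worst case. The complexity is therefore $\Theta(\min\{n,\Phi\})$ whenever $\Phi\ge\sqrt n\log(1/\epsilon)$. In this range, and until $k$ is of order $n$, the optimal accuracy after $k$ operations is of order $n\mu/k^3$ if $\delta=0$, and $n\mu/k^2$ if $\delta=\mu$. It is also shown that a linear programming algorithm whose KKT matrices have condition number at most $\kappa$ *after the best diagonal scaling* needs $\Omega(\min\{n,\sqrt{n/(\kappa\epsilon)}\})$ operations.

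**Key words.** quadratic programming, shifted barrier methods, augmented Lagrangian methods, regularized methods, ill-conditioning, oracle complexity.

**AMS subject classifications.** 65K05, 68Q25, 90C20, 90C51, 90C60

## 1. Introduction

This paper concerns the number of regularized Newton equations needed to solve problems of the form
$$\underset{x}{\text{minimize}}\;\;f(x)=g^Tx+\tfrac12x^THx\quad\text{subject to}\quad Ax\ge b,\quad x\ge0,\tag{QP}$$
where $H$ is symmetric positive semidefinite and the total number of inequalities is $n$. From a centered point, a path-following method reduces the duality gap by a factor $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ Newton steps (see, e.g., Kojima, Mizuno and Yoshise [18]). In doing so, it drives some diagonal entries of the KKT matrix to zero.

Many methods have been formulated to avoid this. Powell [25] introduced shifts for penalty functions, and Gill et al. [12] and Polyak [23] introduced them for barrier functions. The proximal method of multipliers of Rockafellar [26] regularizes the primal variables as well. Regularized interior methods are given by Altman and Gondzio [1] and Friedlander and Orban [10], and a reformulation with a spectrally bounded matrix by Arrizabalaga and Manchester [3]. The starting point for the present work is the shifted primal-dual penalty-barrier method of Gill, Kungurtsev and Robinson [11], which aims at fast convergence with parameters that stay away from zero. The dual diagonal of its KKT matrix is at least the penalty parameter.

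It is natural to ask how much of the efficiency of path-following can be retained by *any* method with this property. The polynomial bound of Pougkakiotis and Gondzio [24] uses a regularization that decreases with the barrier parameter. With fixed parameters, splitting methods have an $O(1/k)$ error bound (He and Yuan [15]). Acceleration of the multiplier method gives $O(1/k^2)$ (Güler [14]), but each of its iterations is an inequality-constrained or nonquadratic subproblem.

Lower bounds for first-order methods are given by Nemirovski and Yudin [21] and Ouyang and Xu [22]. For linear equations, bounds that allow randomization are given by Braverman et al. [5], Dereziński, Epperly and Meyer [7], and Shamir [27]. These results count gradients or products. They do not cover exact solves with a diagonal that the algorithm may change at each step.

A related question is whether the ill-conditioning of interior methods is essential. Under regularity assumptions its effect on the computed steps is benign (see Forsgren, Gill and Shinnerl [9] and Wright [28]). This does not determine whether a fast method can do without ill-conditioned equations.

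### 1.1. Contributions and organization of the paper

The results hold for a centered starting point, $0<\epsilon\le1/16$, and $0\le\delta\le\mu$. They count *calls*, each of which is a product or a KKT solve with one right-hand side. Define
$$\Phi(\epsilon)=\Big(\frac{n\mu}{\epsilon}\Big)^{1/3}+\Big(\frac{n\sqrt{\delta\mu}}{\epsilon}\Big)^{1/2}.\tag{1.1}$$

(i) A method is formulated that keeps the primal and dual diagonals at least $\delta$ and $\mu$. It uses $O(\sqrt n\log(1/\epsilon)+\Phi(\epsilon))$ calls (Theorem 4.1), with an absolute constant and no nondegeneracy assumption.

(ii) Every randomized algorithm that respects these bounds needs $\Omega(\min\{n,\Phi(\epsilon)\})$ calls (Theorem 6.1). This determines the complexity to within a constant factor whenever $\Phi(\epsilon)\ge\sqrt n\log(1/\epsilon)$, i.e., whenever the regularization is the dominant cost. The two principal cases are as follows.

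| Parameters kept fixed | Path-following bound is retained for | Optimal accuracy after $k$ calls beyond this range, for $k\le cn$ |
|---|---|---|
| penalty only ($\delta=0$) | $\epsilon\log^3(1/\epsilon)\ge\mu/\sqrt n$ | $\Theta(n\mu/k^3)$ |
| primal and dual ($\delta=\mu$) | $\epsilon\log^2(1/\epsilon)\ge\mu$ | $\Theta(n\mu/k^2)$ |

(iii) Suppose that the diagonal is unrestricted, but each KKT matrix can be diagonally scaled to have condition number at most $\kappa$. Then linear programming requires $\Omega(\min\{n,\sqrt{n/(\kappa\epsilon)}\})$ calls (Theorem 6.2). In particular, if $\log(1/\epsilon)=o(\sqrt n)$, the path-following bound can be attained only with $\kappa=\Omega\big(1/(\epsilon\log^2(1/\epsilon))\big)$.

Section 2 defines the model. Section 3 gives a centering method that uses one fixed KKT matrix, and Section 4 applies it to (QP). Section 5 establishes a lower bound for random linear equations, from which the lower bounds for optimization are derived in Section 6. Section 7 gives some conclusions.

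### 1.2. Notation and terminology

The componentwise product of $a$ and $b$ is $a\cdot b$, the vector of ones is $e$, and $e_i$ is the $i$th coordinate vector. The two-norm is $\|\cdot\|$, and $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. For $Q\succeq0$, $\|z\|_Q^2=z^TQz$. The smallest singular value is $\sigma_{\min}$. A square matrix $M$ is *monotone* if $z^TMz\ge0$ for all $z$. The constants $c$ and $C$, and those implicit in $O$, $\Omega$ and $\Theta$, are positive and absolute.

## 2. The Regularized KKT Equations

Let $y$ be the multiplier vector for $Ax\ge b$, and define
$$z=\begin{pmatrix}x\\y\end{pmatrix}\in\mathbb R^n,\quad M=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\quad q=\begin{pmatrix}g\\-b\end{pmatrix},\quad Q=\begin{pmatrix}H&0\\0&0\end{pmatrix}.$$
The optimality conditions are $z\ge0$, $s=Mz+q\ge0$ and $z\cdot s=0$. The matrix $M-Q$ is skew-symmetric.

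**Assumption 2.1.** *The point $z=e$ is centered, with $Me+q=e$.*

Any point on the central path can be brought to this form by scaling, and $\delta$ and $\mu$ are measured in this scaling. The initial duality gap is $n$. An *$\epsilon$-solution* is a feasible $x$ with $f(x)-f^*\le n\epsilon$, where $f^*$ is the optimal value.

Exact feasibility is not an essential restriction. If $f(x)-f^*\le n\epsilon$ and $x$ violates no constraint by more than $\epsilon$, then $(x+\epsilon e)/(1+\epsilon)$ is a $2\epsilon$-solution.

**Definition 2.1.** *An algorithm is given $q$, the dimensions and the parameters. It obtains information about $M$ only through calls. A call returns either $Mr$ or $(M+D)^{-1}r$, where the vector $r$ and the diagonal matrix $D=\operatorname{diag}(D_x,D_y)$ are chosen by the algorithm. The algorithm is $(\delta,\mu)$-regularized if it always chooses*
$$D\succ0,\qquad D_x\succeq\delta I,\qquad D_y\succeq\mu I.\tag{2.1}$$
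*Its decisions are Borel functions of its input, the previous answers and a random seed. The complexity $\mathcal C(n,\epsilon,\delta,\mu)$ is the least $k$ for which some such algorithm makes at most $k$ calls and, on every problem satisfying Assumption 2.1, returns an $\epsilon$-solution with probability at least $1/2$.*

For example, apply the equations [11, (5.13)] to (QP) with the Hessian approximation $H+\delta I$. Eliminating the multipliers for the bounds gives a system with matrix $M+D$, and (2.1) holds as long as the penalty parameter is at least $\mu$. Values and gradients of the merit function require only products.

If $M$ is monotone and some $z>0$ has $Mz+q>0$, then for each $\tau>0$ there is a *central point* $(z^*,s^*)>0$ with $s^*=Mz^*+q$ and $z^*\cdot s^*=\tau e$ (see Kojima et al. [17]).

It is convenient to allow the primal and dual objectives to be evaluated at different points. For a *pair* $v=(z,\tilde z)$ define
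$$s(v)=Mz+q+Q(\tilde z-z),\qquad\operatorname{gap}(v)=z^Ts(v)+\tfrac12\|z-\tilde z\|_Q^2.$$
The pair $v_e=(e,e)$ has $s(v_e)=e$ and $\operatorname{gap}(v_e)=n$.

**Lemma 2.1.** *Let $v=(z,\tilde z)$ and $s=s(v)$.*

(i) *$\operatorname{gap}(v)=q^Tz+\frac12\|z\|_Q^2+\frac12\|\tilde z\|_Q^2$, which is a convex function of $v$.*

(ii) *If $z\ge0$ and $s\ge0$, then $x$ is feasible and $f(x)-f^*\le\operatorname{gap}(v)$.*

(iii) *The central point for $\tau$ satisfies*
$$z^Ts^*+s^Tz^*+\tfrac12\|z-z^*\|_Q^2+\tfrac12\|\tilde z-z^*\|_Q^2=\operatorname{gap}(v)+n\tau.$$
*In particular, $\|z^*\|_1\le2n$ if $\tau\le1$.*

**Proof.** Part (i) follows from $z^Ts=q^Tz+z^TQ\tilde z$. For (ii), note that $s=(H\tilde x+g-A^Ty,\;Ax-b)$. Every feasible $x'$ satisfies
$$0\le(H\tilde x+g-A^Ty)^Tx'+y^T(Ax'-b)\le f(x')+\tfrac12\tilde x^TH\tilde x-b^Ty=f(x')-f(x)+\operatorname{gap}(v).$$
Part (iii) is a rearrangement of $(z-z^*)^T(s-s^*)=(z-z^*)^TQ(\tilde z-z^*)$. The last assertion is the case $v=v_e$. ∎

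## 3. Centering with a Fixed KKT Matrix

This section concerns the approximation of the central point $(z^*,s^*)$ for a fixed $\tau$, using solves with
$$K=M+P+\Lambda,\qquad P=(\gamma-1)Q,\tag{3.1}$$
where $\gamma\ge1$ and $\Lambda$ is a positive diagonal matrix. The change of variables $z\leftarrow\Lambda^{1/2}z$, $s\leftarrow\Lambda^{-1/2}s$ preserves $z\cdot s$, the gap and all $Q$-norms, and replaces $\Lambda$ by $I$. Throughout this section it is assumed that $\Lambda=I$.

### 3.1. The algorithm

Algorithm 1 is based on the Douglas-Rachford iteration (Lions and Mercier [20]) for the barrier problem, which has been used by Lin et al. [19]. The iteration updates a vector $u$ that estimates $z^*-s^*$.

The new feature is that $u$ is confined to a box. When a component reaches the boundary it is *frozen*, and its barrier condition is imposed directly from then on. Given the frozen set $\mathcal F$ and a proximal center $z^E$, an iteration finds $z$ such that $s=Mz+q+P(z-z^E)$ satisfies
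$$z_i+s_i=(u_i^2+4\tau)^{1/2}\quad(i\notin\mathcal F),\tag{3.2a}$$
$$z_i>0,\quad\tau\le z_is_i\le2\tau\quad(i\in\mathcal F).\tag{3.2b}$$

The frozen components are treated by storing columns of $K^{-1}$, in the spirit of the Schur-complement method of Gill et al. [13]. The principle that a call should either make progress or reveal a troublesome part of the matrix has been used for matrix games by Karmarkar, O'Carroll and Sidford [16].

**Algorithm 1** Centering for a fixed $\tau$.

```
 1: procedure CENTER(z₀, τ, γ, T)
 2:     θ ← √(nτ);  u ← 0;  zᴱ ← z₀;  t ← 0;  z̄ ← 0;
 3:     while t < T do
 4:         F ← { i : |uᵢ| = θ };
 5:         Find z and s satisfying (3.2);
 6:         rᵢ ← (zᵢ − sᵢ − uᵢ)/2 for i ∉ F;  rᵢ ← 0 for i ∈ F;  d ← z − zᴱ;
 7:         Choose the largest λ ≤ min{1, T − t} with ‖u + λr‖∞ ≤ θ;
 8:         u ← u + λr;  zᴱ ← zᴱ + λd;  z̄ ← z̄ + (λ/T)z;  t ← t + λ;
 9:     w ← ((γ − 1)/T)(zᴱ − z₀);
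10:     return the pair v̄ = (z̄, z̄ + w);
```

Every step length $\lambda$ is positive, and a frozen component remains frozen.

### 3.2. Convergence analysis

The first result shows that an iteration is well defined and needs few calls.

**Lemma 3.1.** *The conditions (3.2) have a solution. Given the columns $K^{-1}e_i$ for $i\in\mathcal F$, a solution may be found with $O(1)$ calls.*

**Proof.** Let $\mathcal N$ be the complement of $\mathcal F$, and let $I_{\mathcal N}$ be its diagonal indicator matrix. Let $a_i=(u_i^2+4\tau)^{1/2}$ on $\mathcal N$ and $a_i=0$ on $\mathcal F$. Define $M'=M+P+I_{\mathcal N}$ and $q'=q-Pz^E-a$. Then (3.2a) is the equation $[M'z+q']_{\mathcal N}=0$, and $s_{\mathcal F}=[M'z+q']_{\mathcal F}$.

The block $M'_{\mathcal{NN}}$ is nonsingular and its Schur complement is monotone. By the existence of central points, it suffices to show that (3.2a) has a solution with $z_{\mathcal F}>0$ and $s_{\mathcal F}>0$.

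If there is none, Motzkin's theorem gives $p\ne0$ with $p_{\mathcal F}\ge0$, $M'^Tp\le0$, $[M'^Tp]_{\mathcal N}=0$ and $q'^Tp\le0$. Then $p^TM'p\le0$, which forces $p_{\mathcal N}=0$ and $Pp=0$. Hence $p\ge0$, $M^Tp\le0$ and $q^Tp\le0$. This contradicts $0<p^Ts^*=z^{*T}M^Tp+q^Tp$.

For the second assertion, observe that
$$z=K^{-1}(a-q+Pz^E)+\sum_{i\in\mathcal F}(z_i+s_i)K^{-1}e_i.$$
Once the first term is known, (3.2b) is an explicit centering problem in $|\mathcal F|$ unknowns. ∎

**Assumption 3.1.** *With $\theta=\sqrt{n\tau}$ and $T\ge1$, it holds that*
$$\|z^*-s^*\|_1\le\theta T,\qquad\|z_0-z^*\|_Q^2\le34\theta^2,\qquad34(\gamma-1)\le T.$$

In each iteration define $\hat z=z-r$ and $\hat s=s+r$. For $i\notin\mathcal F$, the sum of $\hat z_i$ and $\hat s_i$ is $(u_i^2+4\tau)^{1/2}$ and their difference is $u_i$, so their product is $\tau$. It follows that
$$\hat z>0,\quad\hat s>0,\quad\tau e\le\hat z\cdot\hat s\le2\tau e,\quad r^T(\hat z-\hat s)=r^Tu.\tag{3.3}$$
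Sums written without an index are over the iterations. The next lemma uses the one-norm of the central point to limit the number of frozen components.

**Lemma 3.2.** *Under Assumption 3.1, after any number of iterations,*
$$\|u\|^2+2\sum\lambda\|z-z^*\|_Q^2\le4T\theta^2.$$
*In particular, $|\mathcal F|\le4T$.*

**Proof.** The arithmetic-geometric mean inequality and (3.3) give
$$(\hat z_i-z_i^*)(\hat s_i-s_i^*)\le\big(\sqrt{\hat z_i\hat s_i}-\sqrt\tau\big)^2\le\tau/4.$$
With $u^*=z^*-s^*$, substituting $z=\hat z+r$ and $s=\hat s-r$ yields
$$(z-z^*)^T(s-s^*)\le\tfrac14\theta^2-r^T(u-u^*)-\|r\|^2.$$
By the definition of $s$, the left-hand side equals $\|z-z^*\|_Q^2+(z^E-z^*)^TPd+\|d\|_P^2$.

As $\lambda\le1$, it follows that Step 8 increases
$$V=\|u-u^*\|^2+\|z^E-z^*\|_P^2$$
by at most $\frac12\lambda\theta^2-2\lambda\|z-z^*\|_Q^2$. Initially $V\le\|u^*\|^2+T\theta^2$. Therefore,
$$\|u\|^2+2\sum\lambda\|z-z^*\|_Q^2\le2u^Tu^*+\tfrac32T\theta^2.$$
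Finally, $u^Tu^*\le\|u\|_\infty\|u^*\|_1\le T\theta^2$, and each frozen component contributes $\theta^2$ to $\|u\|^2$. ∎

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 1 terminates after $O(T)$ calls. Its output satisfies $\operatorname{gap}(\bar v)\le5n\tau$, and there are positive vectors $z^c$ and $s^c$ such that*
$$z^c\cdot s^c\ge\tau e,\qquad\|\bar z-z^c\|_\infty\le\theta/T,\qquad\|s(\bar v)-s^c\|_\infty\le\theta/T.\tag{3.4}$$

**Proof.** Every iteration but the last either has $\lambda=1$ or freezes a new component. There are therefore at most $5T+1$ iterations, and at most $4T$ columns of $K^{-1}$ are needed.

Let $z^c=T^{-1}\sum\lambda\hat z$ and $s^c=T^{-1}\sum\lambda\hat s$. The set $\{(a,b)>0:ab\ge\tau\}$ is convex, so $z^c\cdot s^c\ge\tau e$. Let $u_f$ and $z_f^E$ denote the final values of $u$ and $z^E$. As $\sum\lambda d=z_f^E-z_0$, it holds that $T^{-1}\sum\lambda s=s(\bar v)$. Hence
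$$\bar z-z^c=s^c-s(\bar v)=u_f/T,$$
which gives (3.4).

It remains to bound the gap. From (3.3), $z^Ts\le2\theta^2-r^Tu-\|r\|^2$. Moreover, $\sum\lambda(r^Tu+\|r\|^2)\ge\frac12\|u_f\|^2\ge0$ by telescoping. Thus $T^{-1}\sum\lambda z^Ts\le2\theta^2$.

Each iteration has $q^Tz+\|z\|_Q^2=z^Ts-z^TPd$. Lemma 2.1(i) and convexity now give
$$\operatorname{gap}(\bar v)=q^T\bar z+\|\bar z\|_Q^2+\bar z^TQw+\tfrac12\|w\|_Q^2\le2\theta^2-\frac1T\sum\lambda(z-\bar z)^TPd+\tfrac12\|w\|_Q^2.$$

Define $\chi=(\gamma-1)/T\le1/34$, $a_0=\|z_0-\bar z\|_Q^2$ and $a_f=\|z_f^E-\bar z\|_Q^2$. The quantity $\lambda(z-\bar z)^TPd$ is at least the increase in $\frac12\|z^E-\bar z\|_P^2$ during Step 8. The middle term is therefore at most $\frac12\chi(a_0-a_f)$. Also, $\frac12\|w\|_Q^2\le\chi^2(a_0+a_f)$. Hence
$$\operatorname{gap}(\bar v)\le2\theta^2+\chi a_0.$$
Lemma 3.2 gives $\|\bar z-z^*\|_Q^2\le2\theta^2$, so $a_0\le72\theta^2$, and the result follows. ∎

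## 4. Solving the Quadratic Program

### 4.1. The algorithm

The parameter $\gamma$ transfers regularization from the dual variables to the primal variables. With $\Lambda=\operatorname{diag}(\Lambda_x,\Lambda_y)$, the equations $K(\Delta x,\Delta y)=(r_x,r_y)$ are equivalent to
$$\begin{pmatrix}H+\Lambda_x/\gamma&-A^T\\A&\gamma\Lambda_y\end{pmatrix}\begin{pmatrix}\Delta x\\\Delta y/\gamma\end{pmatrix}=\begin{pmatrix}r_x/\gamma\\r_y\end{pmatrix}.\tag{4.1}$$
This system satisfies (2.1) if $\Lambda\succeq(\mu/\gamma)I$ and $\gamma^2\delta\le\mu$.

A larger $\gamma$ permits a smaller $\Lambda$, but Assumption 3.1 requires $T$ to grow with $\gamma$. Balancing the two effects gives the exponent $1/3$ in (1.1). In Algorithm 2, $\sqrt{\mu/\delta}=\infty$ if $\delta=0$.

**Algorithm 2** A penalty-barrier method with fixed regularization.

```
 1: procedure SOLVE(ε, δ, μ)
 2:     τ ← 1;  v ← vₑ;
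 3:     while 16τ > ε do
 4:         Let z₀ be the first member of v, and let s₀ = s(v);
 5:         γ ← max{1, min{(nμ/τ)^(1/3), √(μ/δ)}};  ν ← μ/γ;
 6:         Λᵢᵢ ← max{[s₀]ᵢ/[z₀]ᵢ, ν};  T ← 17√n + 3√(nν/τ) + 34γ;
 7:         v̄ ← CENTER(z₀, τ, γ, T), executed in the variables scaled by Λ;
 8:         α ← √n/T;  β ← √(nτν)/T;
 9:         v ← (v̄ + αv + βvₑ)/(1 + α + β);  τ ← τ/2;
10:     return the x-part of the first member of v;
```

### 4.2. Convergence analysis

**Lemma 4.1.** *Whenever the test of Step 3 is made, the pair $v=(z_0,\tilde z_0)$ and $s_0=s(v)$ satisfy*
$$z_0>0,\qquad s_0>0,\qquad z_0\cdot s_0\ge\tau e,\qquad\operatorname{gap}(v)\le16n\tau.\tag{4.2}$$
*Moreover, Assumption 3.1 holds in Step 7.*

**Proof.** The conditions (4.2) hold initially. Assume that they hold for the current $\tau$. All vectors below are unscaled. From $z_0\cdot s_0\ge\tau e$,
$$\Lambda_{ii}^{1/2}\le[s_0]_i/\sqrt\tau+\sqrt\nu,\qquad\Lambda_{ii}^{-1/2}\le[z_0]_i/\sqrt\tau.\tag{4.3}$$

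Lemma 2.1(iii) gives $z_0^Ts^*+s_0^Tz^*\le17n\tau$, $\|z_0-z^*\|_Q^2\le34n\tau$ and $\|z^*\|_1\le2n$. Hence
$$\|\Lambda^{1/2}z^*-\Lambda^{-1/2}s^*\|_1\le17n\sqrt\tau+2n\sqrt\nu\le\theta T,$$
and Assumption 3.1 holds in the scaled variables.

Combining (3.4) with (4.3) gives
$$\bar z\ge z^c-\alpha z_0,\qquad s(\bar v)\ge s^c-\alpha s_0-\beta e.$$
The new pair therefore has $z\ge z^c/(1+\alpha+\beta)$ and $s\ge s^c/(1+\alpha+\beta)$. As $\alpha\le1/17$ and $\beta\le\tau/3$, it holds that $(1+\alpha+\beta)^2\le2$. The new products are thus at least $\tau/2$.

By convexity, the new gap is at most $5n\tau+16\alpha n\tau+\beta n\le8n\tau$. This proves (4.2) for $\tau/2$. ∎

**Theorem 4.1.** *Let Assumption 2.1 hold, with $\mu>0$, $0\le\delta\le\mu$ and $0<\epsilon\le1/16$. Algorithm 2 is $(\delta,\mu)$-regularized and returns an $\epsilon$-solution after $O(\sqrt n\log(1/\epsilon)+\Phi(\epsilon))$ calls.*

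**Proof.** Steps 5 and 6 ensure that (4.1) satisfies (2.1). The output is an $\epsilon$-solution by Lemmas 4.1 and 2.1(ii).

The choice of $\gamma$ gives $\gamma\le1+\Phi(\tau)$ and $\sqrt{n\nu/\tau}\le\Phi(\tau)$. By Theorem 3.1, an iteration uses $O(\sqrt n+\Phi(\tau))$ calls. There are $\lceil\log_2(16/\epsilon)\rceil$ iterations, and the sum of the values $\Phi(\tau)$ is $O(\Phi(\epsilon))$ because they increase geometrically. ∎

## 5. Regularized Solves and Random Linear Equations

Let $N\ge16$ and $a=10^{-3}$. Let $G$ be an $N\times N$ matrix of independent standard normal entries, conditioned on $\|G\|\le9\sqrt N$. Define
$$S(G)=\begin{pmatrix}0&-G^T\\G&0\end{pmatrix}.$$
A *query* consists of $r\in\mathbb R^{2N}$ and a matrix $W$ with $\|W\|\le a/\sqrt N$. Its answer is $S(G)p$, where
$$\big(I+WS(G)\big)p=r.\tag{5.1}$$
It will be shown that of order $N$ queries are needed to solve $Gx=e_1$ with a residual below $1/(40\sqrt N)$.

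The following bounds are consequences of Davidson and Szarek [6, Theorem II.13] and Edelman [8]. The factor two allows for the conditioning of $G$.
$$\Pr\big(\|G\|>3\sqrt N\big)\le\exp(-N/2),\qquad\Pr\big(\sigma_{\min}(G)\le t\big)\le2t\sqrt N.\tag{5.2}$$

Braverman et al. [5] observed that products leave a Gaussian block unexplored, and that this block controls the smallest singular value. The unexplored block is no longer Gaussian after an exact solve, because each solve multiplies its density by a determinant. The next lemma shows that the block is still nearly singular with the required probability.

### 5.1. The smallest singular value under a change of measure

**Lemma 5.1.** *Let $k\ge8$, $0<R\le5\sqrt k$ and $\alpha=1/500$. Let $Z\in\mathbb R^{k\times k}$ have density proportional to $\exp(-\frac12\|Z\|_F^2+\Psi(Z))$ on the set $\|Z\|\le R$. Suppose that $\Psi$ is smooth on this set, with*
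$$\|\nabla\Psi\|\le\alpha\sqrt k,\qquad|\nabla^2\Psi[B,B']|\le\alpha\|B\|_F\|B'\|_F.$$
*Then $\liminf_{t\downarrow0}t^{-1}\Pr(\sigma_{\min}(Z)\le t)\ge\frac12\sqrt k$.*

**Proof.** Write $Z=U\operatorname{diag}(\sigma)V^T$ with $U\in SO(k)$, $V\in O(k)$ and $0\le\sigma_1\le\dots\le\sigma_k$. Up to a constant, Lebesgue measure is the image of $\prod_{i<j}(\sigma_j^2-\sigma_i^2)\,d\sigma\,dU\,dV$, where $dU$ and $dV$ are Haar measures. Condition on $V$, and for $\sigma\in[-R,R]^k$ define
$$F(\sigma)=\log\int_{SO(k)}\exp\Psi\big(U\operatorname{diag}(\sigma)V^T\big)\,dU.$$
Clearly $|\partial_iF|\le\alpha\sqrt k$.

The first step is to bound the second derivatives of $F$. In the Frobenius metric, $SO(k)$ has Ricci curvature $(k-2)/4$. The Bakry-Émery criterion states that a probability density proportional to $\exp\psi$ satisfies $\operatorname{Var}\phi\le\varrho^{-1}\mathbb E\|\nabla\phi\|^2$ if $\operatorname{Ric}-\nabla^2\psi\succeq\varrho I$ with $\varrho>0$ (see [4] and [2, Section 4.4]).

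Consider a geodesic $U\exp(t\Omega)$ with $\|\Omega\|_F=1$. As $\|\Omega^2\|_*\le1$, the second derivative of $\Psi$ along it is at most $\alpha R^2+\alpha\sqrt kR\le30\alpha k$. The criterion therefore holds with $\varrho=k/8$.

The function $\phi_i(U)=\langle\nabla\Psi,Ue_ie_i^TV^T\rangle$ has Lipschitz constant at most $\alpha R+\alpha\sqrt k\le6\alpha\sqrt k$. Hence $\operatorname{Var}\phi_i\le288\alpha^2$, and
$$|\partial_i\partial_jF|\le\alpha+|\operatorname{Cov}(\phi_i,\phi_j)|\le2\alpha.$$

Changing the signs of two columns of $U$ preserves Haar measure on $SO(k)$. Thus, for $i\ge2$, the derivative $\partial_iF$ vanishes when $\sigma_1=\sigma_i=0$. For ordered singular values it follows that
$$|\partial_iF|\le2\alpha(\sigma_1+\sigma_i)\le4\alpha\sigma_i\qquad(i\ge2).\tag{5.3}$$

Now condition also on the differences $\sigma_i^2-\sigma_1^2$. The Vandermonde factor is then constant. The density $\varphi(t)$ of $t=\sigma_1$ is supported on an interval starting at zero, where it is proportional to
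$$\exp\big(-\tfrac12kt^2+F\big)\prod_{i\ge2}\sigma_i^{-1}.$$
As $d\sigma_i/dt=t/\sigma_i$, the bound (5.3) gives
$$(\log\varphi)'(t)\le-kt+\alpha\sqrt k+4\alpha kt\le-\tfrac12kt+\alpha\sqrt k.$$
Consequently,
$$1\le\varphi(0)\int_0^\infty\exp\big(-\tfrac14kt^2+\alpha\sqrt k\,t\big)\,dt\le2\varphi(0)/\sqrt k.$$
The result follows from the continuity of $\varphi$ at zero and Fatou's lemma. ∎

### 5.2. The number of queries

**Theorem 5.1.** *If a randomized algorithm makes fewer than $\lfloor N/4\rfloor$ queries, then its output $\hat x$ satisfies $\|G\hat x-e_1\|<1/(40\sqrt N)$ with probability at most $1/5$.*

**Proof.** By fixing the seed, the algorithm may be taken to be deterministic.

*Reduction to noisy answers.* The admissible queries form a closed convex set. By the theorems of Lusin and Tietze, the decision rules may be replaced by continuous rules that produce the same run except on an event of arbitrarily small probability. It is therefore enough to consider continuous rules.

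Add independent Gaussian noise of variance $\zeta^2$ to the right-hand side of each equation (5.1) and to each answer. As $\zeta\to0$, the output converges to the noiseless output. The success condition is a strict inequality, so by Fatou's lemma it suffices to prove the bound for each $\zeta>0$.

*The conditional density.* Record the queries $(W_j,r_j)$, the vectors $p_j=(p_j^x,p_j^y)$ and the answers. Given $G$ and the past, the density of $p_j$ is $\det(I+W_jS(G))$ times a Gaussian function of $p_j+W_jS(G)p_j-r_j$.

Hence, given the record, the density of $G$ on the set $\|G\|\le9\sqrt N$ is proportional to
$$\exp\big(-\tfrac12\|G\|_F^2+\Psi(G)\big)\,\mathcal L(G),\qquad\Psi(G)=\sum_j\log\det\big(I+W_jS(G)\big),\tag{5.4}$$
where $\mathcal L$ depends on $G$ only through the vectors $Gp_j^x$ and $G^Tp_j^y$.

The matrices $(I+W_jS(G))^{-1}W_j$ have norm at most $2a/\sqrt N$, and there are at most $N/4$ of them. As $\|S(B)\|_*=2\|B\|_*$ and $\|S(B)\|_F^2=2\|B\|_F^2$, differentiation gives
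$$\|\nabla\Psi\|\le a\sqrt N,\qquad|\nabla^2\Psi[B,B']|\le2a^2\|B\|_F\|B'\|_F.\tag{5.5}$$

*The unexplored block.* Let $l=\lfloor N/4\rfloor$ and $k=N-2l\ge N/2$. Further information is revealed in three stages, with each subspace chosen by a fixed measurable rule.

1. Choose a subspace $X$ of dimension $l$ containing $\hat x$ and all the $p_j^x$. Reveal $G$ on $X$.
2. Choose a subspace $Y$ of dimension $2l$ containing $GX$ and all the $p_j^y$. Reveal $G^T$ on $Y$.
3. Let $X_1=(G^TY)^\perp$, and let $X_2$ be the projection of $X_1$ onto $X^\perp$. Reveal $G_0=G-\Pi_{Y^\perp}G\Pi_{X_2}$, where $\Pi$ denotes orthogonal projection.

Almost surely $G$ is nonsingular. As $GX_1=Y^\perp$ and $GX\subseteq Y$, it holds that $X_1\cap X=\{0\}$, and so $\dim X_2=k$. Let $Z$ be the $k\times k$ matrix that represents $G-G_0$ in orthonormal bases of $X_2$ and $Y^\perp$.

For $x\in X_1$ it holds that $Gx=\Pi_{Y^\perp}G\Pi_{X^\perp}x$ and $\|x\|\ge\|\Pi_{X^\perp}x\|$. Therefore,
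$$\sigma_{\min}(G)\le\sigma_{\min}(Z).\tag{5.6}$$

Each stage conditions on linear functions of $G$ that are determined by the earlier information. The conditional density of $Z$ is thus the restriction of (5.4) to an affine space on which $\mathcal L$ is constant.

Let $R=3\sqrt N\le5\sqrt k$. If $\|G_0\|\le2R$, every $Z$ with $\|Z\|\le R$ is in the support. By (5.5), Lemma 5.1 then applies to $Z$ conditioned on $\|Z\|\le R$. Both of these norm bounds hold whenever $\|G\|\le R$.

*Two estimates of one probability.* Fix $L<\infty$, and let $\mathcal E$ be the event that $\|G\hat x-e_1\|<1/(40\sqrt N)$ and $\|\hat x\|\le L$. This event is determined by the revealed information. Lemma 5.1, (5.2), (5.6) and Fatou's lemma give
$$\liminf_{t\downarrow0}\frac{\Pr(\mathcal E,\ \sigma_{\min}(G)\le t)}t\ge\frac{\sqrt k}2\big(\Pr(\mathcal E)-\exp(-N/2)\big).\tag{5.7}$$

Let $u$ be a left singular vector for $\sigma_{\min}(G)$, with a random sign. By orthogonal invariance, $u$ is uniform on the sphere and independent of $\sigma_{\min}(G)$. In particular, $\Pr(|u_1|\le\eta)\le\eta\sqrt N$ for all $\eta>0$.

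On the event in (5.7),
$$|u_1|\le|u^T(e_1-G\hat x)|+|u^TG\hat x|\le1/(40\sqrt N)+tL.$$
By (5.2), the left-hand side of (5.7) is at most $\sqrt N/20$. It follows that
$$\Pr(\mathcal E)\le\sqrt2/10+\exp(-8)<1/5.$$
Letting $L\to\infty$ completes the proof. ∎

## 6. Lower Bounds for Optimization

### 6.1. A family of centered problems

Let $16\le N\le n/16$, $0<\epsilon\le1/16$ and $0\le h\le\epsilon N/n$. Define
$$\beta=1600\,\epsilon N,\qquad\rho=80\beta\sqrt N/n=128000\,\epsilon N^{3/2}/n,\qquad n'=n-4N-4\ge n/2.$$
The nonnegative variables are $x=(x^+,x^-,\pi,t)\in\mathbb R^{2N+2}$. Write
$$\xi=x^+-x^-,\qquad\ell=e^T(x^++x^-)-2N-(\pi-1).$$
The constraints $Ax-b\ge0$ are
$$(t+\ell)e\pm\big(\rho G\xi-(1-t)\beta e_1\big)\ge0,\tag{6.1a}$$
$$t-\ell\ge0,\tag{6.1b}$$
$$2N+2+\tfrac14n(1-t)-e^T(x^++x^-)-\pi\ge0,\tag{6.1c}$$
together with $n'$ copies of $t\ge0$. Including the bounds, there are $n$ inequalities. Up to an additive constant, the objective is
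$$f(x)=(1+n'-\tfrac14n)t+2N(t+\ell)+(t-\ell)+\tfrac12h\big(\|x^+-e\|^2+\|x^--e\|^2\big).\tag{6.2}$$

Every constraint has the value one at $x=e$. The first three terms of (6.2) differ by a constant from $e^Tx+e^T(Ax-b)$, so $\nabla f(e)=e+A^Te$. Thus Assumption 2.1 holds.

The vector $q$ does not depend on $G$. If $y^\pm$ are the multipliers for (6.1a), then
$$M=M_0+\rho E^TS(G)E,\qquad Ez=(x^+-x^-,\;y^+-y^-),\tag{6.3}$$
where $M_0$ does not depend on $G$ and $\|E\|=\sqrt2$.

**Lemma 6.1.** *With probability at least $9/10$, every $\epsilon$-solution has $t\le1/2$, and $\hat x=\rho\xi/((1-t)\beta)$ satisfies $\|G\hat x-e_1\|\le1/(50\sqrt N)$.*

**Proof.** The number $1/\|G^{-1}e_1\|$ is the distance of the first row of $G$ from the span of the others. Before conditioning, it is the absolute value of a standard normal variable, so it is less than $1/10$ with probability at most $0.08$. After conditioning, $\|G^{-1}e_1\|\le10$ with probability at least $9/10$.

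On this event $\xi^*=(\beta/\rho)G^{-1}e_1$ has $\|\xi^*\|\le n/(8\sqrt N)$ and $\|\xi^*\|_1\le n/8$. The point
$$x^\pm=e+\max(\pm\xi^*,0),\qquad\pi=1+\|\xi^*\|_1,\qquad t=0$$
has $\ell=0$ and is feasible. Its objective value (6.2) is $\frac12h\|\xi^*\|^2\le n\epsilon$.

At any feasible point $|\ell|\le t$, so (6.2) is at least $nt/4$. An $\epsilon$-solution therefore has $t\le8\epsilon\le1/2$. By (6.1a),
$$\|\rho G\xi-(1-t)\beta e_1\|_\infty\le2t\le16\epsilon.$$
Hence $\|G\hat x-e_1\|\le32\epsilon\sqrt N/\beta=1/(50\sqrt N)$. ∎

For a diagonal $D$ and a scalar $\omega>0$, define
$$K_0=M_0+D,\qquad\Gamma=\operatorname{diag}(\omega I,\omega^{-1}I),\qquad W_\omega=\rho\,\Gamma EK_0^{-1}E^T\Gamma.$$

**Lemma 6.2.** *Suppose that an algorithm returns an $\epsilon$-solution with probability at least $1/2$ on each problem (6.1)–(6.2). Suppose also that for each solve it requests, $K_0$ is nonsingular and $\|W_\omega\|<a/\sqrt N$ for some $\omega$. Then it makes at least $\lfloor N/4\rfloor$ calls in the worst case.*

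**Proof.** Each call can be simulated by one query. By (6.3), a product is a query with $W=0$.

For a solve, take the first suitable $\omega$ in a fixed enumeration of the positive rationals. This choice depends only on $K_0$. As $\Gamma S(G)\Gamma=S(G)$, the solution of $(M+D)\Delta z=r$ is
$$\Delta z=K_0^{-1}\big(r-\rho E^T\Gamma S(G)p\big),\qquad\text{where}\quad\big(I+W_\omega S(G)\big)p=\Gamma EK_0^{-1}r.$$

By Lemma 6.1, the simulation attains the residual of Theorem 5.1 with probability at least $2/5$. It must therefore use at least $\lfloor N/4\rfloor$ queries. ∎

### 6.2. Fixed regularization parameters

The main result can now be stated.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, for $\mu>0$, $0\le\delta\le\mu$ and $0<\epsilon\le1/16$,*
$$c\min\{n,\Phi(\epsilon)\}-1\;\le\;\mathcal C(n,\epsilon,\delta,\mu)\;\le\;C\min\big\{n,\ \sqrt n\log(1/\epsilon)+\Phi(\epsilon)\big\}.$$
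*The upper bound is attained by a deterministic algorithm.*

**Proof.** The upper bound follows from Theorem 4.1 and the fact that $n$ products determine $M$.

For the lower bound let $N=\lfloor c_1\min\{n,\Phi(\epsilon)\}\rfloor$, where $c_1\le1/16$ is chosen below, and let $c=c_1/16$. If $N<16$ there is nothing to prove. Otherwise, use the problems of Section 6.1 with $h=\epsilon N/n$.

The symmetric part of $K_0$ is the positive diagonal matrix $\bar D=Q+D$. Hence $\|\bar D^{1/2}K_0^{-1}\bar D^{1/2}\|\le1$. The entries of $\bar D$ are at least $\delta+h$ for $x^\pm$, and at least $\mu$ for $y^\pm$. The choice $\omega^4=(\delta+h)/\mu$ gives
$$\|W_\omega\|\le\rho\|\Gamma E\bar D^{-1/2}\|^2\le\frac{2\rho}{\sqrt{(\delta+h)\mu}}.$$
Lemma 6.2 therefore applies if
$$256000\,\epsilon N^2<a\,n\sqrt{(\delta+h)\mu}.\tag{6.4}$$

The integer $N$ is at most $2c_1$ times the larger term of (1.1). If this is the first term, then $\epsilon N^2\le(2c_1)^{3/2}n\sqrt{h\mu}$. If it is the second, then $\epsilon N^2\le4c_1^2n\sqrt{\delta\mu}$. In both cases (6.4) holds for a sufficiently small absolute constant $c_1$. ∎

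### 6.3. Bounded condition numbers

A small diagonal entry need not imply any essential ill-conditioning, because it may be removable by scaling. For a nonsingular $K$, define
$$\kappa^*(K)=\inf\|\Lambda_1K\Lambda_2\|\,\|(\Lambda_1K\Lambda_2)^{-1}\|,$$
where the infimum is over all positive diagonal $\Lambda_1$ and $\Lambda_2$.

**Theorem 6.2.** *Let $\kappa\ge1$ and $0<\epsilon\le1/16$. Consider a randomized algorithm as in Definition 2.1, without the restriction (2.1). Suppose that on every linear program satisfying Assumption 2.1 it returns an $\epsilon$-solution with probability at least $1/2$, and requests only solves with $\kappa^*(M+D)\le\kappa$. Then in the worst case it makes at least*
$$c\min\Big\{n,\ \sqrt{n/(\kappa\epsilon)}\Big\}-1$$
*calls, where $c>0$ is an absolute constant.*

**Proof.** Take $h=0$ and $N=\lfloor c_1\min\{n,\sqrt{n/(\kappa\epsilon)}\}\rfloor$, with $c_1\le1/16$ small enough that $32\kappa\rho\sqrt N<a$. As before, it may be assumed that $N\ge16$.

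For a requested matrix $K=M+D$, choose scalings such that $\|\Lambda_1K\Lambda_2\|=1$ and $\|(\Lambda_1K\Lambda_2)^{-1}\|\le2\kappa$. Let $l_x$ and $l_y$ be the largest entries of $\Lambda_1$ associated with $x^\pm$ and $y^\pm$. Define $r_x$ and $r_y$ in the same way for $\Lambda_2$.

Because of the term $\ell e$ in (6.1a), every entry of $K$ that couples $x^\pm$ with $y^\pm$ has magnitude $|1\pm\rho G_{ij}|\ge1/2$. No entry of the scaled matrix exceeds one in magnitude, so
$$l_xr_y\le2,\qquad l_yr_x\le2.\tag{6.5}$$

It follows that $\|\Lambda_1(K-K_0)\Lambda_2\|\le4\rho\|G\|\le1/(4\kappa)$. Hence $K_0$ is nonsingular and $\|(\Lambda_1K_0\Lambda_2)^{-1}\|\le4\kappa$. The four $N\times N$ blocks of $W_\omega$ then have norms at most $8\kappa\rho$ times
$$\omega^2r_xl_x,\qquad r_xl_y,\qquad r_yl_x,\qquad\omega^{-2}r_yl_y.$$
Choose $\omega$ so that the first and last of these numbers are equal. By (6.5), all four are then at most two. Thus $\|W_\omega\|\le32\kappa\rho<a/\sqrt N$, and Lemma 6.2 applies. ∎

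## 7. Conclusions

For centered convex quadratic programs and $0\le\delta\le\mu$, the number of products and regularized KKT solves has been determined to within a constant factor whenever the regularization is the dominant cost. In this range randomization gives no advantage. Until the number of calls is of order $n$, the optimal error decreases like $k^{-3}$ with a fixed penalty parameter, and like $k^{-2}$ when $\delta=\mu$. For $\log(1/\epsilon)=o(\sqrt n)$, an algorithm that attains the path-following bound as $\epsilon$ decreases must meet ill-conditioning that no diagonal scaling removes.

The lower bounds are worst-case statements in which the problem depends on $n$ and $\epsilon$. They are consistent with fast local convergence on a fixed regular problem. They count right-hand sides rather than factorizations, and do not apply to methods that inspect the entries of the matrices. No lower bound is claimed for the term $\sqrt n\log(1/\epsilon)$.

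Algorithm 1 stores up to $4T$ columns and solves centering problems of order at most $4T$. This work is not counted in the model, and the practical efficiency of the method has not been tested.
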